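# From Certificates to Recovery: *A Short Proof of Causal Identification for NEXIS*

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural EXposure Interaction Search (NEXIS) selects the coordinates of a learned representation that drive treatment effect heterogeneity. Cadei et al. (2026) prove that it recovers them with asymptotic probability at least $1-\alpha$, and that they identify an interventional effect. Their argument combines the graphoid rules, separate analyses of the forward and backward phases, and a back-door argument. We give a simpler proof under the same hypotheses, using conditional expectation and one union bound. The proof needs only two properties of the output: every omitted coordinate has failed a test, and every retained coordinate has passed its tests given all subsets of the others. It therefore also gives a finite-sample error bound and applies to other searches.

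## 1 Introduction

A controlled experiment can reveal for whom a treatment works, provided that the drivers of its effect can be told apart from their correlates. Cadei et al. (2026) do this with NEXIS, a forward-backward search over a learned dictionary. Their main result, the Causal Identification theorem (their Theorem 4.1), guarantees recovery of the target coordinates and gives them a causal interpretation.

Their proof, the only one we know of, follows the algorithm. It first derives a conditional independence for the treatment effect. It then shows, by three separate limit arguments, that the forward phase collects the target, that the backward phase keeps it, and that the backward phase removes everything else. Two observations shorten this route:

1. *Only a conditional mean is needed.* One use of the tower property shows that the conditional treatment effect is a function of the target coordinates.
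2. *Only the output is needed.* A wrong output either omits a target coordinate or strictly contains the target. In each case a test from a fixed list has erred, however the output was found.

Our contributions are:

- a **short, self-contained proof** of both parts of the theorem, using no lemma of the original paper (Appendix A);
- a **finite-sample bound that does not depend on the search**, which is the one inequality in that proof (Section 6).

## 2 Heterogeneous Treatment Effects and their Representation

We recall the setting of Cadei et al. (2026). Equalities between random variables hold almost surely, and "a function of" means almost surely equal to a Borel function of.

### 2.1 Direct Effect Modifiers

We observe $n$ i.i.d. units with a randomized binary treatment, an outcome, and pre-treatment measurements $X$. The individual effect $\tau=Y(1)-Y(0)$ is integrable.

The *direct effect modifiers* $W=(W^1,\dots,W^r)$, written $W^{\mathrm{dir}}$ in the original, are by definition all the pre-treatment direct causes of $\tau$, and they screen $\tau$ off from every other pre-treatment variable. As a structural equation, this definition reads
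$$\tau=f(W,U),\qquad U\perp\!\!\!\perp W, \tag{1}$$
where $U$ is exogenous noise and $do(W=w)$ replaces $\tau$ by $f(w,U)$. (If the causal model instead specifies the law of $\tau$ given its direct causes, take $f(w,\cdot)$ to be its quantile function and $U$ uniform. This gives the same observational and interventional laws for $(W,\tau)$.) The two functionals of interest are
$$\tau(w)=\mathbb E[\tau\mid W=w],\qquad \tau^{do}(w)=\mathbb E[\tau\mid do(W=w)].$$

> **Assumption 1 (Measurement Sufficiency).** $\mathbb E[\tau\mid X]=\mathbb E[\tau\mid W]$.

### 2.2 Aligned representations

A fixed encoder gives the representation $Z=\psi(X)\in\mathbb R^m$. For $A\subseteq[m]=\{1,\dots,m\}$, let $Z^A$ be the corresponding subvector. Since $Z$ is pre-treatment, the definition of $W$ includes
$$\tau\perp\!\!\!\perp Z\mid W. \tag{2}$$

> **Assumption 2 (Representation Sufficiency).** $\mathbb E[\tau\mid Z]=\mathbb E[\tau\mid X]$.

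> **Assumption 3 (Principal Alignment).** Exactly one injection $k\mapsto j_k$ from $[r]$ to $[m]$ satisfies $W^k\perp\!\!\!\perp Z^{[m]\setminus\{j_k\}}\mid Z^{j_k}$ for all $k$.

The target is the set of *principal coordinates* $\mathcal S^\star=\{j_1,\dots,j_r\}$.

## 3 On the distinction between Search and Certificate

For $j\in[m]$ and $A\subseteq[m]\setminus\{j\}$, let $p_j(A)$ be a $p$-value, computed from the $n$ units, for
$$H_0(j\mid A):\quad \mathbb E[\tau\mid Z^{A\cup\{j\}}]=\mathbb E[\tau\mid Z^A].$$
Fix $\alpha\in(0,1)$. Say that $j$ *passes at* $A$ if $p_j(A)\le\alpha/m$, and *fails at* $A$ otherwise.

> **Definition.** A set $S\subseteq[m]$ is *certified* if
>
> **(C1)** every $j\notin S$ fails at some $A\subseteq[m]\setminus\{j\}$;
>
> **(C2)** every $j\in S$ passes at every $A\subseteq S\setminus\{j\}$.

Being certified is a property of a set and the table of $p$-values. For the guarantee, a search is only a way of finding such a set. In particular, (C1) does not ask whether a coordinate was never admitted or was admitted and later removed. This is why the two phases need no separate probabilistic analysis.

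## 4 Causal Identification for NEXIS

> **Algorithm 1 (NEXIS; Cadei et al., 2026).**
>
> *Forward search.* Start from $S=\emptyset$. While some $j\notin S$ has $p_j(S)\le\alpha/(m-|S|)$, add one with the smallest $p_j(S)$. Call the final set $\widetilde S$.
>
> *Terminal step.* Return $\widehat{\mathcal S}_n=\{j\in\widetilde S: j\text{ passes at every }A\subseteq\widetilde S\setminus\{j\}\}$.

As in the original, the theorem also assumes faithfulness and valid, consistent tests. These are Assumptions 4 and 5, stated next to the proof in Appendix A.

> **Theorem 4.1 (Causal Identification; Cadei et al., 2026).** Under Assumptions 3–5,
> $$\liminf_{n\to\infty}\mathbb P(\widehat{\mathcal S}_n=\mathcal S^\star)\ge1-\alpha. \tag{3}$$
> If Assumptions 1 and 2 also hold, then
> $$\tau^{do}(W)=\tau(W)=\mathbb E[\tau\mid Z^{\mathcal S^\star}]. \tag{4}$$

*Proof sketch.* The mean $\mathbb E[\tau\mid Z]=\mathbb E[\tau(W)\mid Z]$ is a function of $Z^{\mathcal S^\star}$, so every null $H_0(j\mid\mathcal S^\star)$ is true. The output is certified. It can thus be wrong only if a principal coordinate fails somewhere, which has vanishing probability, or another coordinate passes at $\mathcal S^\star$, which has asymptotic probability at most $\alpha$. Integrating out $U$ in (1) and applying the sufficiency assumptions gives (4). Appendix A contains the complete proof.

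## 5 Related Work

**The original proof.** The model, algorithm and theorem are due to Cadei et al. (2026). We keep their idea of testing false coordinates at the fixed set $\mathcal S^\star$, and their final chaining of Assumptions 1 and 2. Our Lemma A.1 has the same conclusion as theirs, with a shorter proof. Table 1 lists what changes.

*Table 1: Ingredients of the two proofs.*

| Step | Cadei et al. (2026) | This paper |
|---|---|---|
| Sufficiency of $\mathcal S^\star$ | Composition, weak union (twice), symmetry, contraction, decomposition | Composition, tower property |
| Forward recall | An event over all incomplete selections, with varying thresholds | No separate step |
| Backward retention | A second limit argument, combined with recall | No separate step |
| Exact recovery | A third bound, on the recall event, then a combination step | Two cases, one union bound |
| Intervention | Back-door argument | Fubini's theorem |

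**Constraint-based discovery.** The ideas behind (C1) and (C2) are classical.

- The PC algorithm records a separating set for each deleted edge (Spirtes et al., 2000).
- The closest precedent is Generalized Local Learning (Aliferis et al., 2010), which proves a whole family of searches sound at once when the tests are reliable.
- Guillen Pegueroles et al. (2018) explain an omitted parent by a failed test, within a phase-by-phase proof.
- Kalisch and Bühlmann (2007) and Bühlmann et al. (2010) bound the error of a search by the errors of its tests.
- Controlling a false discovery through one true separating set appears in Tsamardinos and Brown (2008) and Li and Wang (2009).

What we add is the observation that the output of NEXIS is certified, and that this one fact replaces its phase-by-phase analysis.

**Conditional independence and interventions.** Reading a conditional independence as "depends only on" is standard (Dawid, 1979; Kallenberg, 2002, Chapter 6). So is the agreement between conditioning and intervening on all the direct causes of a variable (Pearl, 2009, Section 1.3).

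## 6 Extending the guarantee to other searches

The proof uses Algorithm 1 only to check (C1) and (C2). Hence (3), and the finite-sample bound (5) behind it, hold for every procedure that returns a certified set.

For example, start from $S=\emptyset$, visit each coordinate once, and add $j$ if it passes at the current $S$. Then apply the terminal step. Every omitted coordinate has failed a test, and the terminal step enforces (C2), so the guarantee holds. This search, in the spirit of early dropping (Borboudakis and Tsamardinos, 2019), uses $m$ forward tests, against $\sum_{s=0}^{|\widetilde S|}(m-s)$ in Algorithm 1. It may leave a larger set to the terminal step, so its total cost need not be lower.

## 7 Conclusion

The Causal Identification theorem follows from two short facts. The conditional effect given the dictionary is a function of the principal coordinates, and a wrong certified set exhibits an error in a fixed list of tests. Like the original, the asymptotic statement concerns a fixed dictionary.

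## References

- C. F. Aliferis, A. Statnikov, I. Tsamardinos, S. Mani and X. D. Koutsoukos. Local causal and Markov blanket induction for causal discovery and feature selection for classification, Part I. *JMLR* 11:171–234, 2010.
- G. Borboudakis and I. Tsamardinos. Forward-backward selection with early dropping. *JMLR* 20, 2019. arXiv:1705.10770.
- P. Bühlmann, M. Kalisch and M. H. Maathuis. Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* 97, 2010. arXiv:0906.3204.
- R. Cadei, F. Otchere, N. Tirivayi, G. Angeles Tagliaferro, F. J. Bargagli-Stoffi and F. Locatello. From tokens to policy: causal and interpretable heterogeneous treatment effects identification. arXiv:2606.17010, 2026.
- A. P. Dawid. Conditional independence in statistical theory. *JRSS B* 41:1–31, 1979.
- B. Guillen Pegueroles, B. Vinzamuri, K. Shanmugam, S. Hedden, J. D. Moyer and K. R. Varshney. Structure learning from time series with false discovery control. arXiv:1805.09909, 2018.
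- M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8:613–636, 2007.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
- J. Li and Z. J. Wang. Controlling the false discovery rate of the association/causality structure learned with the PC algorithm. *JMLR* 10:475–514, 2009.
- J. Pearl. *Causality*, 2nd ed. Cambridge University Press, 2009.
- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.
- I. Tsamardinos and L. E. Brown. Bounding the false discovery rate in local Bayesian network learning. *AAAI*, 2008.

# Appendix

## A Proof of Theorem 4.1

The two remaining hypotheses are those of Cadei et al. (2026, Appendix A).

> **Assumption 4 (Faithfulness).**
>
> (a) *Composition.* If $W^k\perp\!\!\!\perp Z^{[m]\setminus\mathcal S^\star}\mid Z^{\mathcal S^\star}$ for all $k$, then $W\perp\!\!\!\perp Z^{[m]\setminus\mathcal S^\star}\mid Z^{\mathcal S^\star}$.
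>
> (b) *Mean adjacency.* $H_0(j\mid A)$ is false whenever $j\in\mathcal S^\star$ and $A\subseteq[m]\setminus\{j\}$.

> **Assumption 5 (Test validity and consistency).** Fix $j$, $A\subseteq[m]\setminus\{j\}$ and $t\in(0,1)$.
>
> (a) If $H_0(j\mid A)$ is true, then $\limsup_n\mathbb P(p_j(A)\le t)\le t$.
>
> (b) If it is false, then $\mathbb P(p_j(A)<t)\to1$.

Recall that $V\perp\!\!\!\perp Z^{[m]\setminus A}\mid Z^A$ means that $\mathbb E[h(V)\mid Z]$ is a function of $Z^A$ for every Borel $h$ with $h(V)$ integrable.

### A.1 Sufficiency of the principal coordinates

> **Lemma A.1.** Under Assumptions 3 and 4(a), $\mathbb E[\tau\mid Z^S]=\mathbb E[\tau\mid Z]$ whenever $\mathcal S^\star\subseteq S\subseteq[m]$.

*Proof.* By Assumption 3, each $\mathbb E[h(W^k)\mid Z]$ is a function of $Z^{j_k}$, hence of $Z^{\mathcal S^\star}$. By Assumption 4(a), each $\mathbb E[h(W)\mid Z]$ is then a function of $Z^{\mathcal S^\star}$. By (2), this includes
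$$\mathbb E[\tau\mid Z]=\mathbb E\big[\mathbb E[\tau\mid W,Z]\,\big|\,Z\big]=\mathbb E[\tau(W)\mid Z].$$
Conditioning $\mathbb E[\tau\mid Z]$ on $Z^S$ therefore leaves it unchanged, which is the claim. ∎

### A.2 Selection guarantee

*Proof of (3).* The output is certified. Indeed, since $\widehat{\mathcal S}_n\subseteq\widetilde S$, the terminal step gives (C2), and it gives (C1) for $j\in\widetilde S$. Any $j\notin\widetilde S$ fails at $\widetilde S$, because the search stopped with $p_j(\widetilde S)>\alpha/(m-|\widetilde S|)\ge\alpha/m$.

Suppose $\widehat{\mathcal S}_n\ne\mathcal S^\star$. If the output omits some $j\in\mathcal S^\star$, then $j$ fails at some $A$, by (C1). Otherwise the output contains $\mathcal S^\star$ and some $j\notin\mathcal S^\star$, and this $j$ passes at $\mathcal S^\star$, by (C2). Hence, for every $n$,
$$\mathbb P(\widehat{\mathcal S}_n\ne\mathcal S^\star)\le\sum_{j\in\mathcal S^\star}\ \sum_{A\subseteq[m]\setminus\{j\}}\mathbb P\Big(p_j(A)>\frac\alpha m\Big)+\sum_{j\notin\mathcal S^\star}\mathbb P\Big(p_j(\mathcal S^\star)\le\frac\alpha m\Big). \tag{5}$$
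Both sums run over fixed finite sets. The first tends to $0$ by Assumptions 4(b) and 5(b). The nulls in the second are true by Lemma A.1, so its limit superior is at most $(m-r)\alpha/m\le\alpha$ by Assumption 5(a). ∎

### A.3 Causal identification

*Proof of (4).* By (1), $\tau^{do}(w)=\mathbb E[f(w,U)]$. As $U$ is independent of $W$, Fubini's theorem gives $\tau^{do}(W)=\mathbb E[f(W,U)\mid W]=\tau(W)$. Assumption 1, Assumption 2 and Lemma A.1 give, in that order,
$$\tau(W)=\mathbb E[\tau\mid X]=\mathbb E[\tau\mid Z]=\mathbb E[\tau\mid Z^{\mathcal S^\star}].\qquad∎$$

This completes the proof of Theorem 4.1.

*Role of the union bound.* Ignoring the search path loses nothing under these assumptions, since (5) can be an equality. Draw $V$ uniformly from $[0,1)$. Let $p_j(A)$ be $0$ when $H_0(j\mid A)$ is false, and the fractional part of $V-j/m$ when it is true. These randomized tests satisfy Assumption 5, and the right side of (5) equals $(m-r)\alpha/m$.

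Whenever the fractional part of $V-j/m$ is at most $\alpha/m$, coordinate $j$ passes everywhere and is selected, by (C1). For $j\notin\mathcal S^\star$ these are $m-r$ disjoint events, each of probability $\alpha/m$. With these tests, every procedure returning a certified set, NEXIS included, errs with probability exactly $(m-r)\alpha/m$.
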